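# Linear Partial Monitoring without Logarithms: Exact Minimax Rates and a Near-Optimal Policy for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic linear partial monitoring in dimension $d$ with an arbitrary compact action set, and prove two results that lose no logarithmic factor in the horizon. First, under Gaussian noise a single myopic and anytime policy has Bayesian regret at most $2(d+1)$ times the optimum, plus a constant. This holds for every game, prior and horizon, even for non-linear rewards. With a randomized prior the policy attains the exact minimax rate of every game. Second, we bound the minimax regret from both sides in terms of one scalar function, the price of information. The bounds have the same order when this function is regular, and never differ by more than a factor $O(\log\log n)$. In particular, every semialgebraic game has minimax regret $0$, $\Theta(\log n)$ or $\Theta(n^\alpha)$.

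## 1 Introduction

In partial monitoring (Rustichini, 1999), the reward of an action and the feedback it produces are separate objects. The linear version of the model covers linear and dueling bandits, graph feedback and paid observations. Kirschner et al. (2020, 2023) use information-directed sampling (IDS) to classify finite-action games up to logarithmic factors. For continuous action sets they show that curvature also matters, and they ask for the exact minimax rate.

The available general tools cannot give an exact rate. IDS and the decision-estimation coefficient (Foster et al., 2021, 2023) bound the regret per unit of information, and then multiply by a total information of order $d\log n$. Such an argument cannot separate $\log n$ from $\log^2 n$, or $n^\alpha$ from $n^\alpha\log n$. We give two arguments that do not count information.

The first compares policies directly. *Gap-weighted design* (GWD) plays the greedy action, and then spends $d$ times the posterior gap of that action on a D-optimal design. Its data suffice to simulate any competitor, at a speed proportional to the regret spent. For every prior, horizon and policy $\pi$, we obtain (Theorem 3)
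$$\mathfrak{BR}_n(\mathrm{GWD})\le 2(d+1)\,\mathfrak{BR}_n(\pi)+6d^3\Delta_{\max},$$
where $\mathfrak{BR}_n$ is the Bayesian regret and $\Delta_{\max}$ is the largest gap. Up to the additive constant, planning ahead therefore improves the regret by at most a factor $O(d)$. By duality, GWD with a random prior matches any given policy at all parameters simultaneously, up to the same factor (Corollary 4).

The second argument identifies the rate. Let $P(\varepsilon)$ be the largest regret needed to distinguish two parameters that have no common $\varepsilon$-good action. Theorems 5 and 8 show that the minimax regret $\mathfrak R_n^*$ satisfies
$$\frac1{193}\sup_{\varepsilon>0}P(\varepsilon)\log\Big(1+\frac{n\varepsilon}{P(\varepsilon)}\Big)\le\mathfrak R_n^*\le Cd^5\int_0^\infty\min\{n\varepsilon,P(\varepsilon)\}\frac{d\varepsilon}{\varepsilon}+Cd^3\Delta_{\max}\log(2n).$$
There is no observability or curvature assumption, and the upper bound holds for all sub-Gaussian noise. Theorem 9 gives the resulting classification. For irregular $P$ this formula leaves a factor $\log\log n$, although GWD remains rate optimal in that case too. Earlier work is discussed in Section 5.

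**Notation.** For positive semi-definite $V$, let $\|x\|_V^2=x^\top Vx$. The Loewner order is $\preceq$, and $e_a$ is the unit mass at $a$. The letter $C$ denotes universal constants, whereas constants in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$ may depend on the game. All optimizers are chosen measurably.

## 2 Linear Partial Monitoring

A game consists of an action set $\mathcal A$, features $\phi_a\in\mathbb R^d$, observation maps $M_a\in\mathbb R^{m\times d}$ and a parameter set $\Theta\subset\mathbb R^d$. In round $t$ the learner chooses $a_t$ and observes $y_t=M_{a_t}\theta+\epsilon_t$, where $\theta\in\Theta$ is unknown. The gap of an action and the regret of a policy are
$$\Delta(a,\theta)=\max_{b\in\mathcal A}\langle\phi_b-\phi_a,\theta\rangle,\qquad\mathfrak R_n(\pi,\theta)=\mathbb E_\theta\sum_{t=1}^n\Delta(a_t,\theta).$$
Let $\Delta_{\max}=\max_{a,\theta}\Delta(a,\theta)$, which we take to be positive.

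**Assumption 1 (Compactness and convexity).** $\mathcal A$ is a compact metric space, $a\mapsto(\phi_a,M_a)$ is continuous, and $\Theta$ is compact and convex.

**Assumption 2 (Noise).** Given the past and $a_t$, the noise $\epsilon_t$ is standard Gaussian. In Section 4.2 it only needs to be 1-sub-Gaussian.

Other noise levels are obtained by rescaling $M_a$. The minimax regret is $\mathfrak R_n^*=\inf_\pi\sup_\theta\mathfrak R_n(\pi,\theta)$. The Bayesian regret under a prior $w$ is $\mathfrak{BR}_n(\pi)=\int\mathfrak R_n(\pi,\theta)\,w(d\theta)$.

**Allocations.** An *allocation* $N$ is a finitely supported non-negative measure on $\mathcal A$, with total mass $|N|$. Functions of the action extend linearly to allocations. In particular, with $V_a=M_a^\top M_a$,
$$\Delta(N,\theta)=\sum_aN(a)\Delta(a,\theta),\qquad V(N)=\sum_aN(a)V_a.$$
The next lemma is the theorem of Kiefer and Wolfowitz (1960) in the form we need.

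**Lemma 1 (Universal allocation).** *Let $\mathcal C$ be a non-empty set of allocations such that $\{V(N):N\in\mathcal C\}$ is compact and convex. Then some $N\in\mathcal C$ satisfies $V(N')\preceq d\,V(N)$ for all $N'\in\mathcal C$. We call $N$ universal in $\mathcal C$.*

*Proof.* Restrict to the span of the ranges of the matrices and maximize the determinant. The first-order condition is $\operatorname{tr}(V(N)^{-1}V(N'))\le d$, which implies the claim. ∎

Each set $\mathcal C$ below has bounded mass and is defined by closed convex constraints on finitely many continuous moments of $N$, so the lemma applies. When these moments are $(|N|,\phi_N,V(N))$, we use Carathéodory's theorem to take a support of at most $D=3d^2$ actions.

Let $p$ be universal in $\{N:|N|=1\}$. The *base allocation* $N^0=\lceil dDp\rceil$ is integer valued and satisfies
$$|N^0|\le6d^3,\qquad V(U)\preceq V(N^0)\quad\text{whenever }|U|\le D.\tag{1}$$

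**The price of information.** For $\theta,\theta'\in\Theta$ define
$$J(\theta,\theta')=\min_a\big[\Delta(a,\theta)+\Delta(a,\theta')\big],\qquad P(\theta,\theta')=\min_a\frac{\Delta(a,\theta)+\Delta(a,\theta')}{\|M_a(\theta-\theta')\|^2}.$$
The first quantity is the regret per round caused by confusing the two parameters. The second, which we use only when $J>0$, is the regret needed to tell them apart. The *price of information* is the non-increasing function
$$P(\varepsilon)=\sup\{P(\theta,\theta'):J(\theta,\theta')\ge\varepsilon\}\in[0,\infty],$$
with $\sup\emptyset=0$.

### 2.1 Examples

The rates below follow from Theorems 8 and 9.

**Example 1 (Linear bandits).** Let $M_a=\phi_a^\top$, and let $a,a'$ be optimal for $\theta,\theta'$. Then $\langle\phi_a-\phi_{a'},\theta-\theta'\rangle=\Delta(a,\theta')+\Delta(a',\theta)$. Hence $|M_a(\theta-\theta')|\ge\Delta(a,\theta')$ or $|M_{a'}(\theta-\theta')|\ge\Delta(a',\theta)$. This gives $P(\varepsilon)\le1/\varepsilon$ and regret $O(\sqrt n)$.

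**Example 2 (Curvature with free observations).** Let $\theta=(u,1)$ with $|u|\le1$. The actions are the supporting lines, with bounded slope, of a convex Lipschitz function $k(u)$. Every action observes $u$. Then $J=k(u)+k(u')-2k(\frac{u+u'}2)$ and $P(\theta,\theta')=J/(u-u')^2$.

For $k(u)=|u|^p$ with $1\le p\le2$ we have $J\le2|\frac{u-u'}2|^p$, with equality at $u'=-u$. So $P(\varepsilon)\asymp\varepsilon^{1-2/p}$, and the rate is $n^{1-p/2}$ for $p<2$ and $\log n$ for $p=2$. For $k''(u)=\log^\lambda(e/|u|)$ with $\lambda\ge0$, we get $P(\varepsilon)\asymp\log^\lambda(1/\varepsilon)$ and the rate $\log^{1+\lambda}n$.

**Example 3 (Curvature with paid observations).** Take $k(u)=|u|^p$ as above, but let $u$ be observed only by an extra action with reward $-1$. Then $P(\varepsilon)\asymp\varepsilon^{-2/p}$, and the rate is $n^{2/(2+p)}$.

## 3 Gap-Weighted Design

In this section $\Delta:\mathcal A\times\Theta\to[0,\Delta_{\max}]$ can be *any* continuous function, and $\Theta$ need not be convex. We fix a prior $w$ and write $\bar\Delta_t(a)$ for the posterior mean of $\Delta(a,\theta)$ before step $t$.

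The idea is easiest to see with $k$ actions and positive posterior gaps. Sample $a$ with probability $1/(Z\bar\Delta_t(a))$, where $Z$ normalizes. Run a competitor in the background, and pass it our observation whenever we happen to play the action it is waiting for. In expectation we pay $k/Z$ in this round and the competitor pays $1/Z$. Our Bayesian regret is therefore at most $k$ times that of any policy. We now replace $k$ by the dimension.

### 3.1 The Policy

A *$V$-observation* is a sample from $\mathcal N(V\theta,V)$. Playing an integer allocation $N$ yields the $V(N)$-observation $\sum_sM_{a_s}^\top y_s$. By sufficiency, the following conversions can be made without knowing $\theta$:

- A $(V+V')$-observation can be split into a $V$-observation and an independent $V'$-observation.
- An $xV_a$-observation can be turned into a sample from $\mathcal N(xM_a\theta,xI)$.

A *fractional policy* requests an arbitrary allocation $N_t$ in step $t$ and receives a $V(N_t)$-observation. The next lemma shows that such a policy can be run in the actual game. The proof is in Appendix A.1.

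**Lemma 2 (Rounding).** *Suppose that every request of a fractional policy gives mass at least one to some action. Then there is a policy $\pi$ such that, for all $n$ and $\theta$,*
$$\mathfrak R_n(\pi,\theta)\le\mathbb E_\theta\sum_{t=1}^n\Delta(N_t,\theta)+6d^3\Delta_{\max}.$$

GWD is the result of applying Lemma 2 to the following fractional policy.

> **Algorithm 1: Gap-weighted design**
>
> For $t=1,2,\dots$:
> 1. Compute $\bar\Delta_t$ from the observations received so far.
> 2. Let $g_t$ minimize $\bar\Delta_t$, and set $\delta_t=\bar\Delta_t(g_t)$.
> 3. Let $X_t$ be universal in $\{X:|X|\le1,\ \bar\Delta_t(X)\le\delta_t\}$.
> 4. Request $N_t=e_{g_t}+d\,X_t$.

The policy has no tuning parameter and does not use the horizon. For linear rewards, a step needs $d+1$ posterior expectations and one D-optimal design.

### 3.2 Optimality

**Theorem 3 (Every prior).** *For every prior, horizon $n$ and policy $\pi$,*
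$$\mathbb E\sum_{t=1}^n\delta_t\le2\,\mathfrak{BR}_n(\pi),\qquad\mathfrak{BR}_n(\mathrm{GWD})\le(d+1)\,\mathbb E\sum_{t=1}^n\delta_t+6d^3\Delta_{\max}.$$
*Consequently, $\mathfrak{BR}_n(\mathrm{GWD})\le2(d+1)\,\mathfrak{BR}_n(\pi)+6d^3\Delta_{\max}$.*

*Proof.* The second inequality follows from Lemma 2 and $\bar\Delta_t(N_t)\le(d+1)\delta_t$.

For the first, let $\rho_t(a)=\delta_t/\bar\Delta_t(a)\in[0,1]$, with $0/0=1$. The allocation $\rho_t(a)e_a$ is feasible in line 3. Hence
$$\rho_t(a)V_a\preceq V(N_t)\qquad\text{for all }a.\tag{2}$$

We simulate $\pi$ alongside Algorithm 1 and deliver each of its observations in pieces. Before step $t$, the simulated policy has chosen an action $b_t$, and a fraction $f_t\in(0,1]$ of the corresponding observation is outstanding. Set
$$x_t=\min\{f_t,\rho_t(b_t)\}.$$
By (2), the observation of step $t$ can be converted into $Y_t\sim\mathcal N(x_tM_{b_t}\theta,x_tI)$ using independent randomness. If $x_t=f_t$, the round is complete: $\pi$ receives the sum of the pieces and chooses its next action. After $n$ steps, at most $n$ rounds are complete. We finish the remaining rounds with fresh observations.

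We claim that the simulated actions $a_1,\dots,a_n$ have the correct law under each $\theta$. Within a round with action $a$, the fractions $x_t$ are predictable and sum to one. For every $v$, the process
$$\exp\Big(\sum_t\langle v,Y_t-x_tM_a\theta\rangle-\tfrac12\|v\|^2\sum_tx_t\Big)$$
is a martingale over a bounded number of steps. So the sum of the pieces is $\mathcal N(M_a\theta,I)$, conditionally on everything before the round. This proves the claim.

Let $z_t$ be the indicator that step $t$ completes a round. If $z_t=0$, then $\delta_t=x_t\bar\Delta_t(b_t)$. If $z_t=1$, then $\delta_t\le\bar\Delta_t(b_t)$.

The variables $b_t,x_t,z_t$ are functions of the observations before step $t$ and of the simulator's randomness. That randomness is independent of $\theta$ and of the run of Algorithm 1, so conditioning on it does not change the posterior. Therefore
$$\mathbb E\sum_{t=1}^n\delta_t\le\mathbb E\sum_{t=1}^n(x_t+z_t)\bar\Delta_t(b_t)=\mathbb E\sum_{t=1}^n(x_t+z_t)\Delta(b_t,\theta)\le2\,\mathbb E\sum_{i=1}^n\Delta(a_i,\theta).$$
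The last step holds because $x_t$ and $z_t$ each sum to at most one over a simulated round. ∎

Since the theorem holds for every prior, it has a frequentist counterpart. Let $G_n=\sup_w\mathbb E\sum_{t\le n}\delta_t$. This quantity involves no optimization over policies.

**Corollary 4 (Every parameter).** *For every $\pi$ and $n$ there is a distribution over finitely many priors such that GWD, run with a prior drawn from it, satisfies*
$$\mathfrak R_n(\mathrm{GWD},\theta)\le2(d+1)\,\mathfrak R_n(\pi,\theta)+7d^3\Delta_{\max}\qquad\text{for all }\theta\in\Theta.$$
*Moreover, $\frac12G_n\le\mathfrak R_n^*\le(d+1)G_n+6d^3\Delta_{\max}$.*

*Proof.* Let $r_w(\theta)$ be the regret of GWD with prior $w$. The regret of any policy is continuous in $\theta$, by Pinsker's inequality and the uniform continuity of $\Delta$.

Let $b\in C(\Theta)$ satisfy $\int r_w\,dw\le\int b\,dw$ for all $w$, and let $\varepsilon>0$. We claim that some convex combination of the $r_w$ is below $b+\varepsilon$ everywhere. Otherwise the Hahn–Banach theorem separates $\operatorname{conv}\{r_w-b\}$ from the open convex set $\{e\in C(\Theta):\max e<\varepsilon\}$. The separating functional is bounded above on the latter set, so after scaling it is a probability measure $w$. Then $\int(r_w-b)\,dw\ge\varepsilon$, a contradiction.

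By Theorem 3, the claim applies to $b=2(d+1)\mathfrak R_n(\pi,\cdot)+6d^3\Delta_{\max}$ and to the constant $b=(d+1)G_n+6d^3\Delta_{\max}$. The bound $G_n\le2\mathfrak R_n^*$ is also immediate from Theorem 3. ∎

## 4 Regret Bounds

We return to linear rewards and convex $\Theta$. Define
$$S_n=\sup_{\varepsilon>0}P(\varepsilon)\log\Big(1+\frac{n\varepsilon}{P(\varepsilon)}\Big),\qquad I_n=\int_0^\infty\min\{n\varepsilon,P(\varepsilon)\}\frac{d\varepsilon}\varepsilon.$$
The function $x\mapsto x\log(1+n\varepsilon/x)$ is increasing. We extend it by $0$ at $x=0$ and by $n\varepsilon$ at $x=\infty$.

### 4.1 Lower Bound

A two-point argument gives the lower bound $\min\{n\varepsilon,P(\varepsilon)\}$ up to a constant. Convexity gives more, because the learner has to pay the same price again at each finer scale between the two points.

**Theorem 5.** *For every game and every $n$, $\mathfrak R_n^*\ge S_n/193$.*

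*Proof.* Fix $\theta_0,\theta_1$ with $J=J(\theta_0,\theta_1)>0$, and a finite number $0<P\le P(\theta_0,\theta_1)$. Fix a policy with worst-case regret $R$. It suffices to show that $193R\ge P\log(1+nJ/P)$.

For $u\in[0,1]$ put $\theta_u=(1-u)\theta_0+u\theta_1$ and $\bar u=\min\{u,1-u\}$. The function $k(u)=\max_a\langle\phi_a,\theta_u\rangle$ is convex and Lipschitz. Its second derivative is a finite measure $\nu$ on $(0,1)$, and
$$J=k(0)+k(1)-2k(1/2)=\int\bar z\,\nu(dz).$$

*Information.* The function $(1-u)k(0)+uk(1)-k(u)$ is concave and non-negative, and equals $J/2$ at $u=1/2$. It is therefore at most $J$. Hence, for every action,
$$\bar uP\,\|M_a(\theta_1-\theta_0)\|^2\le(1-u)\Delta(a,\theta_0)+u\Delta(a,\theta_1)\le\Delta(a,\theta_u)+J.$$
Let $\mathbb P_u$ be the law under $\theta_u$ of the history up to the choice of $a_t$. Put $T_t=1+(R+(t-1)J)/P$. The chain rule gives
$$\mathrm{KL}(\mathbb P_u,\mathbb P_{u'})\le\frac{(u-u')^2\,T_t}{2\bar u}.\tag{3}$$

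*Reduction to tests.* For each action $a$, the function $u\mapsto\Delta(a,\theta_u)$ is non-negative and has second derivative $\nu$. Expanding it around a minimizer $\hat u$ gives
$$\Delta(a,\theta_u)\ge\int\big[\chi_a(z)(u-z)_++(1-\chi_a(z))(z-u)_+\big]\nu(dz).\tag{4}$$
Here $\chi_a(z)=1$ for $z>\hat u$ and $\chi_a(z)=0$ for $z<\hat u$. If $\nu$ has an atom at $\hat u$, then $\chi_a(\hat u)\in[0,1]$ is the right derivative at $\hat u$ divided by the mass of the atom.

Let $\mu$ be Lebesgue measure on $[0,1]$ plus unit atoms at $0$ and $1$. Let $e_t(z)$ be the expectation of the bracket in (4), for $a=a_t$ and under $\mathbb P_u$, integrated over $\mu(du)$. We claim that
$$e_t(z)\ge\frac{\bar z}{64\,T_t}.\tag{5}$$
By symmetry, assume $z\le1/2$, and write $\chi=\chi_{a_t}(z)$. By Pinsker's inequality, $\mathbb E_u\chi+\mathbb E_{u'}(1-\chi)\ge1/2$ whenever the right side of (3) is at most $1/2$.

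- Suppose $z\ge1/(16T_t)$, and let $\ell=\frac14\sqrt{z/T_t}\le z$. For $0\le x\le\ell$, compare $u=z+x$ with $u'=z-x$. Then $\bar u\ge z/2$, so (3) is at most $1/4$. Hence $e_t(z)\ge\int_0^\ell\frac x2\,dx=z/(64T_t)$.
- Suppose $z<1/(16T_t)$. Compare each $u\in[\frac1{8T_t},\frac1{4T_t}]$ with the atom $u'=0$. Then $u-z\ge z$, and (3) is at most $1/8$. Hence $e_t(z)\ge z/(16T_t)$.

*Summation.* The measure $\mu$ has mass 3, so (4) and (5) give
$$3R\ge\sum_{t=1}^n\frac{J}{64\,T_t}\ge\frac P{64}\log\Big(1+\frac{nJ}{P+R}\Big)\ge\frac P{64}\Big[\log\Big(1+\frac{nJ}P\Big)-\frac RP\Big].$$
Rearranging completes the proof. ∎

### 4.2 Upper Bound

The policy repeatedly halves the expected gap of a current action $g$. One halving step must cost $O(P)$, although it can take many stages to locate the actions that provide cheap information. Two facts make this possible. First, the difference $\Delta(a,\cdot)-\Delta(g,\cdot)$ is linear while information is quadratic, so early stages can use geometrically small budgets. Second, a larger gap can be detected with a larger allowance, so errors are corrected in expectation and no union bound over phases is needed.

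**Estimates.** Suppose an integer allocation $N$ is chosen from past data and then played. Let $\hat\theta$ be a least-squares estimate from this batch alone. Then $\xi=\|\hat\theta-\theta\|_{V(N)}$ is the norm of a projection, of rank at most $d$, of a 1-sub-Gaussian vector. Integrating the sub-Gaussian inequality against a Gaussian gives $\mathbb E e^{\xi^2/4}\le2^{d/2}$, and so $\mathbb Ee^{\xi^2/(4d)}\le\sqrt2$. Thus there is a universal $K\ge1$ such that, for any two batches,
$$\mathbb E\big(1+(\xi+\xi')/\sqrt d\big)^8\le K^2.\tag{6}$$

**Constants.** Let $\eta=1/(32K)$, $A=768K^3$ and $\beta_j=2^{-|j|}$. For an accuracy $\tau\in(0,\Delta_{\max}]$ with $P(\eta\tau/d)<\infty$, put
$$\bar P=P(\eta\tau/d)+\frac{\Delta_{\max}}{d^2},\qquad B=\frac{257d^3\bar P}\eta,\qquad H=\frac{120A^2d^2B}\tau.$$
Let $L\ge2$ be an integer with $2^{2^{L-1}}>\max\{A\sqrt H,\,8\Delta_{\max}/\tau\}$.

> **Algorithm 2: Halve$(g,\tau)$**
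>
> 1. Let $F(z)=\tau+\Delta(g,z)$. Play $N^0$, compute its estimate $\hat\theta^0$, and set $u_{-L-1}(z)=1+\|z-\hat\theta^0\|_{V(N^0)}/\sqrt d$.
> 2. For $j=-L,\dots,L$:
>    - Let $N_j$ be universal in $\mathcal C_j=\{N:|N|\le H,\ \Delta(N,z)\le\beta_jHF(z)u_{j-1}(z)^4\text{ for all }z\in\Theta\}$.
>    - Play $\lfloor N_j\rfloor$ and compute its estimate $\hat\theta_j$.
>    - Set $u_j(z)=u_{-L-1}(z)+\|z-\hat\theta_j\|_{V(\lfloor N_j\rfloor)}/\sqrt d$.
> 3. Let $W=\sum_{j=0}^L\beta_ju_j^4$. Return the action $g'$ that minimizes $\max_{z\in\Theta}\frac{\Delta(g',z)}{F(z)W(z)}$.

The analysis compares the allocations $N_j$ with a single allocation chosen with knowledge of $\theta$. This is the only place where the price of information is used. The proof is in Appendix A.2.

**Lemma 6 (Comparison allocation).** *For every $g$ and $\theta$ there are $\Gamma\in[1,2\Delta_{\max}/\tau]$, an action $a^\circ$ and an allocation $N^\circ$ with $|N^\circ|\le3B/(\Gamma\tau)$ such that the following holds. For all $z\in\Theta$, with $r(z)=\|z-\theta\|_{V(N^\circ)}$,*
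$$\begin{aligned}r(z)\le1&\implies&\Delta(N^\circ,z)&\le\tfrac{15B}{\Gamma\tau}F(z),&\Delta(a^\circ,z)&\le2\eta F(z),\\ r(z)>1&\implies&\Delta(N^\circ,z)&\le\tfrac{15B}{\tau}F(z)\,r(z),&\Delta(a^\circ,z)&\le5\Gamma F(z)\,r(z).\end{aligned}$$

**Lemma 7 (Contraction).** *For every $g$ and $\theta$, the expected regret of Algorithm 2 is at most $6d^3\Delta_{\max}+Cd^5\bar PF(\theta)/\tau$, and its output satisfies $\mathbb E\Delta(g',\theta)\le F(\theta)/4$.*

*Proof.* By (6), $\mathbb Eu_j(\theta)^4\le K$ for all $j$. Evaluating the constraint of $\mathcal C_j$ at $z=\theta$ shows that line 2 costs at most $3KHF(\theta)$ in expectation. With (1), this gives the first claim.

Let $E$ be the event that $u_j(\theta)^4\le A/\beta_j$ for all $j$. Markov's inequality gives $\mathbb P(E^c)\le3K/A$. Take $\Gamma,a^\circ,N^\circ,r$ from Lemma 6, and define
$$\zeta_j=\inf\{u_j(z)^4/r(z):z\in\Theta,\ r(z)>1\},$$
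with $\inf\emptyset=\infty$. Put $\sigma_{-L-1}=1/H$ and $\sigma_j=8A^2\beta_j\min\{\Gamma,\zeta_{j-1}\}$ for $j\ge-L$.

*Step 1: a recursion.* Lemma 6 and $u_{j-1}\ge1$ show that $d^2\sigma_jN^\circ\in\mathcal C_j$. By (1) and universality,
$$V(N^0)+V(\lfloor N_j\rfloor)\succeq V(N_j)\succeq d\,\sigma_jV(N^\circ).$$
Also $V(N^0)\succeq d\,\sigma_{-L-1}V(N^\circ)$, by (1) and $|N^\circ|\le H$. The triangle inequality now gives, for all $j\ge-L-1$,
$$u_j(z)u_j(\theta)\ge u_j(z)+u_j(\theta)-1\ge1+\sqrt{\sigma_j}\,r(z).$$
Taking fourth powers, we find that on $E$,
$$\zeta_j\ge\frac{\beta_j}A\max\{\sqrt{\sigma_j},\,\sigma_j^2\}.\tag{7}$$

*Step 2: growing budgets.* Let $q=\min\{1,1/(A\sqrt H)\}$. We show by induction that on $E$,
$$\zeta_j\ge\beta_j^3\,q^{2^{-(j+L+1)}}\qquad\text{for }-L-1\le j\le0.$$
The base case is (7). The bound for $j-1$ is at most $1\le\Gamma$, and $\beta_{j-1}=\beta_j/2$. So it implies $\sigma_j\ge A^2\beta_j^4q^{2^{-(j+L)}}$, and the square-root term in (7) gives the bound for $j$. By the choice of $L$, it follows that $\zeta_0\ge1/2$.

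*Step 3: shrinking budgets.* For $j\ge1$, the quadratic term in (7) reads
$$\zeta_j\ge64A^3\,8^{-j}\min\{\Gamma,\zeta_{j-1}\}^2.$$
Let $v_j=8^j2^{2^j}/4$. Then $v_0=1/2$, $\;8^{-j}v_{j-1}^2=v_j/256$ and $v_j\ge16^j/2$. Let $i\ge1$ be the first index with $v_i>\Gamma$. The choice of $L$ ensures $i\le L-1$.

By induction, $\zeta_j\ge v_j$ for $0\le j\le i$. Thus $\zeta_i>\Gamma\ge v_{i-1}\ge16^{i-1}/2$, and
$$\beta_{i+1}\zeta_{i+1}\ge64A^3\,16^{-(i+1)}\,\Gamma^2\ge\frac{A^3\Gamma}8\ge\frac{5\Gamma}{2\eta}.$$

*Step 4: the output.* On $E$, Step 3 gives $W(z)\ge5\Gamma r(z)/(2\eta)$ whenever $r(z)>1$. Also $W\ge1$ everywhere. By Lemma 6, $\Delta(a^\circ,z)\le2\eta F(z)W(z)$ for all $z$. So the minimum in line 3 is at most $2\eta$ on $E$. It is always at most one, because $g$ is a candidate.

By (6) and Minkowski's inequality, $(\mathbb EW(\theta)^2)^{1/2}\le2K$. The Cauchy–Schwarz inequality gives
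$$\mathbb E\Delta(g',\theta)\le F(\theta)\,\mathbb E\big[(2\eta+\mathbf 1_{E^c})W(\theta)\big]\le F(\theta)\Big(4\eta K+2K\sqrt{3K/A}\Big)=\frac{F(\theta)}4.\qquad∎$$

**Theorem 8.** *For every game and every $n$ there is a policy such that, for all $\theta\in\Theta$ and all conditionally 1-sub-Gaussian noise,*
$$\mathfrak R_n\le Cd^5I_n+Cd^3\Delta_{\max}\log(2n).$$

*Proof.* Let $\tau_k=2^{-k}\Delta_{\max}$ and $\varepsilon_k=\eta\tau_k/d$. Let $k^*$ be the first $k\ge0$ with $P(\varepsilon_k)>n\varepsilon_k$ or $k\ge\log_2n$. Start from any action $g_0$ and set $g_{k+1}=\text{Halve}(g_k,\tau_k)$ for $k<k^*$. Then play $g_{k^*}$ for $n$ rounds. Stopping this procedure at round $n$ can only reduce its regret.

By Lemma 7 and induction, $\mathbb E\Delta(g_k,\theta)\le\tau_k$. Phase $k$ therefore costs at most $Cd^5P(\varepsilon_k)+Cd^3\Delta_{\max}$, and the final action costs at most $n\tau_{k^*}$.

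Put $\psi(\varepsilon)=\min\{n\varepsilon,P(\varepsilon)\}$. The choice of $k^*$ gives $P(\varepsilon_k)=\psi(\varepsilon_k)$ for $k<k^*$, and
$$n\tau_{k^*}\le\Delta_{\max}+(d/\eta)\,\psi(\varepsilon_{k^*}).$$
Since $P$ is non-increasing, $\psi\ge\psi(\varepsilon_k)/2$ on $[\varepsilon_k/2,\varepsilon_k]$. Hence $\sum_k\psi(\varepsilon_k)\le2I_n/\log2$. ∎

Some polynomial factor in $d$ is necessary. In Example 1 we have $I_n\le2\sqrt n$, while linear bandits can have regret of order $d\sqrt n$ (Rusmevichientong and Tsitsiklis, 2010).

### 4.3 Classification of Continuous Action Games

A game is *semialgebraic* if $\Theta$ and $\{(\phi_a,M_a):a\in\mathcal A\}$ are finite unions of sets defined by finitely many polynomial equations and inequalities.

**Theorem 9 (Classification).** *If $P\equiv0$, then $\mathfrak R_n^*=0$. Otherwise $\mathfrak R_n^*=\Omega(\log n)$ and*
$$S_n/193\le\mathfrak R_n^*\le O(S_n\log\log n).$$
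*Moreover, with asymptotics for $P$ taken as $\varepsilon\to0$,*
$$\mathfrak R_n^*\asymp\begin{cases}(\log n)^{1+\lambda}&\text{if }P(\varepsilon)\asymp\log^\lambda(1/\varepsilon),\ \lambda\ge0,\\[2pt] n^{\frac\gamma{1+\gamma}}(\log n)^{\frac\lambda{1+\gamma}}&\text{if }P(\varepsilon)\asymp\varepsilon^{-\gamma}\log^\lambda(1/\varepsilon),\ \gamma>0,\ \lambda\in\mathbb R,\\[2pt] n&\text{if }P(\varepsilon)=\infty\text{ for some }\varepsilon>0.\end{cases}$$
*Every semialgebraic game has minimax regret $0$, $\Theta(\log n)$ or $\Theta(n^\alpha)$ for a rational $\alpha\in(0,1]$.*

*Proof.* If $P\equiv0$, then Lemma 10 in the appendix, applied to $Q=\Theta$, shows that one action is optimal on all of $\Theta$. Otherwise fix $\varepsilon$ with $P(\varepsilon)>0$ to see that $S_n=\Omega(\log n)$. The additive term in Theorem 8 is then $O(S_n)$.

With $\psi$ as above,
$$S_n\ge\psi(\varepsilon)\log\big(1+n\varepsilon/\psi(\varepsilon)\big)\ge\psi(\varepsilon)\log2.$$
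Hence $\psi\le2S_n$, and in turn $\psi(\varepsilon)\le S_n/\log(1+n\varepsilon/(2S_n))$. Also $P(\varepsilon)=0$ for $\varepsilon>\Delta_{\max}$. Splitting the integral $I_n$ at $2S_n/n$ gives $I_n=O(S_n\log\log n)$.

In the first case of the display, $I_n=O(\log^{1+\lambda}n)$, and $\varepsilon=n^{-1/2}$ gives the same order for $S_n$. In the second case, let $\varepsilon_n=(n^{-1}\log^\lambda n)^{1/(1+\gamma)}$. Splitting at $\varepsilon_n$ gives $I_n=O(n\varepsilon_n)$, and $\varepsilon=\varepsilon_n$ gives $S_n=\Omega(n\varepsilon_n)$. In the third case, $S_n\ge n\varepsilon$.

For a semialgebraic game, $P$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function that is positive and finite near zero is asymptotic to $c\,\varepsilon^{-\gamma}$ with $c>0$ and $\gamma$ rational (van den Dries and Miller, 1996). Here $\gamma\ge0$, because $P$ is non-increasing. ∎

## 5 Related Work

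Finite games were classified by Bartók et al. (2014), and Lattimore and Szepesvári (2019) removed the logarithmic factors. The linear model goes back to Lin et al. (2014). Kirschner et al. (2020, 2023) analyze it with IDS (Russo and Van Roy, 2014). For continuous action sets they give sufficient conditions for regret $\tilde O(\sqrt n)$ and $\tilde O(n^{2/3})$. Under full information, logarithmic rates from curvature appear in Huang et al. (2017).

The closest general results are of two kinds. Lattimore (2022) determines the regret of finite-action games with infinitely many outcomes, up to subpolynomial factors. Foster et al. (2021, 2023) give upper and lower bounds through the decision-estimation coefficient. These differ by logarithmic factors and by an estimation complexity, which is of order $d\log n$ in linear models. The constraint in Algorithm 2 is inspired by their estimation-to-decisions principle.

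The price of information is a regret analogue of the modulus of continuity of Donoho and Liu (1991). The trade-off between gap and information that it measures is the one in Graves and Lai (1997). Liu (2026) obtains a classification of a similar form for adaptive linear-quadratic control.

**Comparison with the Bayes-optimal policy.** The standard analyses of IDS and Thompson sampling bound the Bayesian regret through an entropy. They do not compare it with the optimum for the given prior. Guha and Munagala (2014) obtain such a comparison for the number of suboptimal pulls of Thompson sampling, in special cases of the multi-armed bandit. We are not aware of a guarantee like Theorem 3 for general priors and feedback.

The ingredients of GWD are known. Inverse-gap weighting is due to Abe and Long (1999), and it was combined with optimal design by Foster et al. (2020) and Zhu et al. (2022) to obtain worst-case bounds. Our simulation is a sequential use of the comparison of experiments of Blackwell (1953). The rounding in Lemma 2 follows Beck and Fiala (1981).

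## 6 Conclusion

Gap-weighted design is within a factor $2(d+1)$ and an additive constant of the best policy for every prior. With a randomized prior it attains the exact minimax rate of every game. For linear rewards, the price of information gives that rate explicitly in all regular games.

Several questions remain. The explicit formula leaves a factor $\log\log n$ for irregular $P$, and the factor $d^5$ is unlikely to be tight. Corollary 4 does not construct the priors, and we make no claim that Algorithm 2 is computationally efficient. Finally, Theorem 3 relies on Gaussian noise, and extending it to other likelihoods with infinitely many actions needs a new simulation argument.

## Appendix A. Additional Proofs

### A.1 Proof of Lemma 2

The policy first plays $N^0$. It then maintains a *debt* $U_t$, which is an allocation with $|U_t|\le D$. It also maintains a *reserve*, which is a $(V(N^0)-V(U_t))$-observation. This matrix is positive semi-definite by (1). Initially $U_0=0$, and the reserve is the observation from $N^0$.

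Given the request $N_t$, let $Z=U_{t-1}+N_t$. Consider the polytope of allocations
$$\{X:\lfloor Z\rfloor\le X\le\lceil Z\rceil,\ V(X)=V(Z)\}.$$
It contains $Z$ and has at most $D$ equality constraints. Each vertex therefore has at most $D$ non-integer coordinates. Sample a vertex $X$ with mean $Z$, play $\lfloor X\rfloor$, and set $U_t=X-\lfloor X\rfloor$.

Adding the new data to the reserve gives an observation with matrix
$$V(N^0)-V(U_{t-1})+V(\lfloor X\rfloor)=V(N_t)+\big(V(N^0)-V(U_t)\big).$$
Split it into two independent parts accordingly. The first goes to the fractional policy, and the second is the new reserve. By induction, the reserve has its stated law given all delivered observations and rounding choices. So the fractional policy receives observations with the correct conditional law.

The conditional mean of $\lfloor X\rfloor+U_t$ is $U_{t-1}+N_t$. Summing over $t$ and using $\Delta(U_n,\theta)\ge0$, the expected regret of the first $n$ steps is at most $\mathbb E_\theta\sum_{t\le n}\Delta(N_t,\theta)$. Each step plays at least one action, so these steps cover the first $n$ rounds. The base allocation costs at most $6d^3\Delta_{\max}$. ∎

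### A.2 Proof of Lemma 6

We first show that a convex set of parameters admits either a good action or a cheap test.

**Lemma 10.** *Let $Q\subset\Theta$ be non-empty, compact and convex, and let $c(a)=\max_{z\in Q}\Delta(a,z)$. Suppose that $\min_ac(a)\ge d\varepsilon>0$ and $P(\varepsilon)<\infty$. Then there are $a\in\mathcal A$ and $y,y'\in Q$ with*
$$c(a)\le2d^2P(\varepsilon)\,\|M_a(y-y')\|^2.$$

*Proof.* Let $x$ be the centroid of $Q$ in its affine hull. By the Minkowski–Radon inequality, $z'=x-(z-x)/d$ belongs to $Q$ for every $z\in Q$. Note that $z+dz'=(d+1)x$.

Let $b$ be optimal for $x$, and let $y\in Q$ attain $\Omega=c(b)\ge d\varepsilon$. For any action $a$, the function $\ell=\Delta(a,\cdot)-\Delta(b,\cdot)$ is linear. It satisfies $\ell(x)\ge0$, and $\ell\ge-\Omega$ on $Q$. With $s(a)=\Delta(a,y)+\Delta(a,y')$,
$$d\,s(a)\ge\Delta(a,y)+d\,\Delta(a,y')\ge\Omega+(d+1)\ell(x).$$
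In particular, $J(y,y')\ge\varepsilon$.

For $z\in Q$ we have $\ell(z)=(d+1)\ell(x)-d\,\ell(z')\le(d+1)\ell(x)+d\,\Omega$. Hence
$$c(a)\le(d+1)(\Omega+\ell(x))\le2d^2s(a).$$
Now take the action that attains $P(y,y')\le P(\varepsilon)$. ∎

*Proof of Lemma 6.* Let $f=\Delta(g,\cdot)$. For $G>0$ define
$$\mathcal N_G=\Big\{N:|N|\le\frac BG,\ \ \Delta(N,z)\le B\Big(1+\frac{f(z)}G+\|z-\theta\|_{V(N)}\Big)\text{ for all }z\in\Theta\Big\}.$$
This set contains $0$, and it is convex because $\|z-\theta\|_{V(N)}$ is concave in $N$. Let $N_G$ be universal in $\mathcal N_G$, and put $r_G(z)=\|z-\theta\|_{V(N_G)}$.

Fix the smallest $G\in\{\tau,2\tau,4\tau,\dots\}$ for which some $z_0\in\Theta$ satisfies $r_G(z_0)\le1$ and $f(z_0)\le G$. The point $z_0=\theta$ qualifies once $G\ge\Delta_{\max}$. So $\Gamma=G/\tau$ lies in $[1,2\Delta_{\max}/\tau]$. Let $Q=\{z\in\Theta:r_G(z)\le2\}$ and $c(a)=\max_{z\in Q}\Delta(a,z)$.

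*Extrapolation.* Let $z\in\Theta$ and $\lambda=1+r_G(z)$. The point $z_1=z_0+(z-z_0)/\lambda$ belongs to $Q$. For any action $a$, the linear function $\ell=\Delta(a,\cdot)-f$ satisfies $\ell(z_1)\le c(a)$ and $\ell(z_0)\ge-G$. Since $\ell(z)=\lambda\ell(z_1)-(\lambda-1)\ell(z_0)$,
$$\Delta(a,z)\le f(z)+(c(a)+G)(1+r_G(z)).\tag{8}$$

*A good action on $Q$.* We claim that some $a^\circ$ has $c(a^\circ)\le\eta G$. Suppose not. Apply Lemma 10 with $\varepsilon=\eta\tau/d$ to obtain $a,y,y'$, and set
$$N'=\frac14N_G+\frac{B}{4(c(a)+G)}\,e_a.$$
By (8), $\Delta(N',z)\le\frac B2(1+f(z)/G+r_G(z))$. Also $\|z-\theta\|_{V(N')}\ge r_G(z)/2$ and $|N'|\le B/G$. So $N'\in\mathcal N_G$, and $V(N')\preceq d\,V(N_G)$. Using $\|y-y'\|_{V(N_G)}\le4$ and $c(a)>\eta G$,
$$16d\ge\frac{B\,\|M_a(y-y')\|^2}{4(c(a)+G)}\ge\frac{B}{8d^2\bar P}\cdot\frac{c(a)}{c(a)+G}\ge\frac{B\eta}{16d^2\bar P}.$$
This contradicts $B=257d^3\bar P/\eta$, and the claim follows.

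*The allocation.* Let $N^\circ=N_G+N_{G/2}$. Then $|N^\circ|\le3B/G$ and $r\ge\max\{r_G,r_{G/2}\}$, and
$$\Delta(N^\circ,z)\le3B\big(1+f(z)/G+r(z)\big).$$

Suppose $r(z)\le1$. Either $G=\tau$, or $f(z)>G/2$ by the minimality of $G$. In both cases $F(z)\ge G/2$, so $\Delta(N^\circ,z)\le15BF(z)/G$. Since $z\in Q$, we also have $\Delta(a^\circ,z)\le\eta G\le2\eta F(z)$.

Suppose $r(z)>1$. Since $1+f/G\le F/\tau$, we get $\Delta(N^\circ,z)\le6BF(z)r(z)/\tau$. Finally, (8) gives $\Delta(a^\circ,z)\le f(z)+4Gr(z)\le5\Gamma F(z)r(z)$. ∎
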